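# JitterShaper: Optimal Differentially Private Shaping of Packet Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic shaping in the style of NetShaper hides small changes in *how much* an application sends. It does not hide small changes in *when* the application sends: moving one large burst by a single interval takes a stream out of its neighborhood. We determine the cost of hiding such changes. We call two streams neighbors if every byte is moved by at most $s$ slots, and we present JitterShaper, an $(\varepsilon,\delta)$-differentially private shaper for this relation. For a long session of $\tau$ slots and at most $V$ bytes, with $\alpha$ dummy bytes allowed per payload byte, it meets a delivery deadline of order

$$\left(\frac{\tau\, s^2\ln(1/\delta)}{(1+\alpha)\,\varepsilon^2}\cdot 4^{\log^*\min\{V,\,1/\alpha\}}\right)^{1/3}.$$

We prove that no online shaper improves on this deadline by more than an absolute constant factor. Timing can thus be hidden without padding, and padding buys latency only at a cube-root rate. If the volume is unbounded, no padding ratio suffices.

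## 1 Introduction

An observer of an encrypted tunnel sees the size and the time of each burst. Both carry secrets. Sizes identify videos and web pages. Times reveal keystrokes [17], and small delays inserted upstream can mark a flow so that it is recognized downstream [19].

NetShaper, by Sabzi et al. [16], addresses these leaks with differential privacy (DP). In each interval it adds Gaussian noise to the length of a queue and transmits that many bytes. Its guarantee is stated for streams whose per-interval byte counts are close in L1 distance over every window. This distance treats a burst that was slightly delayed as one burst deleted and another inserted. Two recordings of the same content can therefore be far apart, and noise that covers their distance costs about as much as constant-rate shaping (§2.1).

Other DP defenses do perturb time. They protect the position of one packet [20], the batching of a user's actions [12], or the running time of a program [15]. We know of no analysis for a stream in which all bytes may move at once.

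This raises two questions. First, can a shaper hide a bounded shift of every byte while meeting a deadline and sending little or no dummy traffic? Second, what is the best possible deadline for a given amount of dummy traffic?

We answer the first question with JitterShaper and the second with a matching lower bound. The optimal deadline grows as the cube root of the session length. Without padding, it also grows with the iterated logarithm of the traffic volume. This factor arises because a shaper must repeatedly solve the private interior point problem in the form studied by Cohen et al. [6].

**Contributions.** (i) We define jitter privacy and characterize, up to absolute constants, the tradeoff among deadline, padding, session length, volume and privacy (Theorem 1, §3). (ii) We design a shaper that attains this tradeoff, meets its deadline and padding bound on every run, and can also protect NetShaper's neighbors (§4). (iii) We prove the matching lower bound for all online shapers (§5). The results are theoretical, and we have not optimized the constants.

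## 2 Background, Motivation, and Overview

### 2.1 Timing Leaks Under Size-Based Shaping

Consider a server that returns one burst of $B$ bytes, in slot 1 or slot 2 depending on a secret. NetShaper's first noisy queue length is then distributed as $\mathcal N(B,\sigma^2)$ or $\mathcal N(0,\sigma^2)$. Comparing it with $B/2$ reveals the secret unless $\sigma=\Omega(B)$. With that much noise, every idle slot carries $\Omega(B)$ dummy bytes in expectation. The relative overhead is $\Omega(\tau)$, as for constant-rate shaping.

A random delay protects this one burst without padding. For a general stream, however, jitter can split and merge bursts, so their sizes and their number also depend on the secret. Delaying each burst intact does not suffice.

### 2.2 Key Ideas

We have four goals. **G1.** Hide a bounded shift of all bytes over the whole session. **G2.** Deliver every byte by a fixed deadline. **G3.** Keep padding proportional to the actual payload. **G4.** Use no knowledge of future traffic. JitterShaper meets them with three ideas.

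**Adding noise to times.** Under jitter, the length of the queue can change by a whole burst, but the arrival time of a given byte changes by at most $s$. All our noisy queries therefore measure times or durations (G1).

**Sending up to an interior point.** The cumulative output can safely be raised to any level between the amount that had arrived one round ago and the amount that has arrived now. Such a level meets the deadline and needs no padding. It can also be chosen privately (G2, G4).

**Trading padding for queries.** If the shaper may overshoot, a coarse estimate of the arrivals suffices. We refresh this estimate on a slow schedule and whenever traffic outgrows it. Fewer queries need less noise, which shortens the deadline (G3).

### 2.3 Threat Model

The adversary knows the shaper and its parameters, and sees the number of bytes sent in every slot. It cannot distinguish dummy bytes from payload or see the unshaped stream. As in the formal model of [16], the input stream is fixed in advance and does not react to the output. We treat packetization as post-processing and do not model a line rate.

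### 2.4 A Primer on Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(a)\in S]\le e^\varepsilon\Pr[\mathcal M(a')\in S]+\delta$$
for all neighbors $a,a'$ and all events $S$. The property survives post-processing and mixing over input-independent randomness [9]. If $a$ and $a'$ are joined by $\nu$ neighbor steps, iterating the definition gives *group privacy*:
$$\Pr[\mathcal M(a)\in S]\le e^{\nu\varepsilon}\big(\Pr[\mathcal M(a')\in S]+\delta/\varepsilon\big).\tag{1}$$

Throughout, $0<\varepsilon\le1$, $0<\delta\le\min\{\varepsilon,e^{-3}\}$, and $L=\ln(1/\delta)$. We write $\log$ for $\log_2$ and $[N]=\{0,\dots,N-1\}$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$. Then $\log^*x$ is the least $r\ge0$ with $x\le\mathrm{tow}(r)$. The letters $c,C$ and all implied constants are absolute and may differ between statements.

## 3 Jitter-Private Traffic Shaping

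A *stream* is a sequence $a=(a_1,\dots,a_\tau)$ of nonnegative integers with volume $|a|=\sum_t a_t\le V$. Let $A(t)=\sum_{u\le t}a_u$ for every integer $t$. Byte $v$ arrives at time $t_a(v)=\min\{t:A(t)\ge v\}$, which is $\infty$ if $v>|a|$.

A *shaper* sends $y_t$ bytes in slot $t$, where $y_t$ depends only on $a_1,\dots,a_t$ and its random coins. It fills these bytes from a FIFO queue and makes up any shortfall with dummy bytes. It has *deadline* $W\ge1$ if each byte $v$ always leaves by slot $t_a(v)+W$. It has *overhead* $\alpha\ge0$ if, on every stream $a$, it sends at most $\alpha|a|$ dummy bytes in expectation.

### 3.1 DP for Packet Timing

**Step 1: Neighboring streams.** Fix an integer $s\ge1$.

**Definition 1.** Streams $a,a'$ are *jitter neighbors* if $|a|=|a'|$ and $|t_a(v)-t_{a'}(v)|\le s$ for all $v\le|a|$. Equivalently, $A(t)\le A'(t+s)$ and $A'(t)\le A(t+s)$ for all $t$. A shaper is *jitter-private* if its entire output is $(\varepsilon,\delta)$-DP for this relation.

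The definition places no limit on how many bytes move.

**Step 2: Queries.** Our shaper is a *query program*. It asks a bounded number of queries, each determined by the earlier answers. There are two kinds.

- A *noisy query* with margin $\mu$ returns $q(a)+\xi$, with fresh noise $\xi\in(0,\mu)$. The function $q$ must have sensitivity $s$: on any two neighbors, its values differ by at most $s$ or are both infinite.
- A *stable query* returns $q(a)$ exactly. Whenever the earlier answers can arise on $a$, we must have $q(a')=q(a)$ for every neighbor $a'$ of $a$.

All margins are at least a base margin $m$. The *load* of a run is the sum of $(m/\mu)^2$ over its noisy queries.

**Step 3: Bounded noise.** A hard deadline calls for bounded noise. Following the approach of Dagan and Kur [7], we use $\xi=\mu(1+U)/2$, where $U\in(-1,1)$ has density proportional to $\exp(-e^{1/(1-|u|)})$.

**Proposition 1.** *If every run of a query program has load at most $K$, and*
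$$m\ge C\,\frac s\varepsilon\left(\sqrt{KL}+L\ln^2L\right),$$
*then its sequence of answers is $(\varepsilon,\delta)$-DP.*

This adapts the result of [7] to unequal margins and stable queries. The proof is in Appendix A.

### 3.2 The Optimal Deadline

Put $n=\tau/W$ and $R=1+\alpha$, and define
$$k=\max\left\{\kappa\in[n/R,\,n]:\ (R\kappa/n)^\kappa\le V\right\},\qquad M=\min\left\{V,\frac1\alpha\right\}+\frac{\log V}{n\log(2+\alpha)},$$
where $\kappa$ is real and $1/0=\infty$. Informally, a shaper must consult the stream $k$ times and choose among $M$ levels each time.

**Theorem 1.** *Let $\Gamma=(s/\varepsilon)\sqrt{kL}\cdot2^{\log^*M}$.*

*(a) If $k\ge L\ln^4L$ and $W\ge C\Gamma$, there is a jitter-private shaper with deadline $W$ that sends at most $\alpha|a|$ dummy bytes on every run.*

*(b) If $CL\le k\le\min\{\sqrt V,\varepsilon^2/\delta\}$ and $W\le c\Gamma$, no jitter-private shaper has deadline $W$ and overhead $\alpha$. This holds even if, on each stream, the shaper need only meet all its deadlines with probability $0.99$.*

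We prove (a) in §4 and (b) in §5. Since $\Gamma$ depends on $W$, we solve for the deadline in §5.3.

## 4 Shaper Design

### 4.1 Choosing an Interior Point

A *profile* over $[N]$ is a sequence $x_0\le\dots\le x_w$ in $[N]$. An *interior point* is an integer in $[x_0,x_w]$. Two profiles of the same length are *close* if, for every $v$, their numbers of entries below $v$ differ by at most $s$. Equivalently, $x_i\le x'_{i+s}$ and $x'_i\le x_{i+s}$ whenever $i+s\le w$.

A fixed nondecreasing function of $A(t)$, recorded over consecutive slots, gives close profiles on neighboring streams.

**Proposition 2.** *Let $m\ge s$ be an integer, and suppose neighboring streams give close profiles. If $w\ge10\cdot2^{\log^*N}m$, a query program of load at most 5 always finds an interior point.*

The program recursively finds the height of a dyadic interval that contains the middle of the profile. That interval is the same on all neighbors, so it can be released without noise. Three noisy queries then select one of its ends or its midpoint. This recursion comes from the interior point literature [2, 4, 6]. Appendix B proves the form we need.

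### 4.2 Shaper Operations

JitterShaper has integer parameters $g\ge1$ and $h\ge2$. Let $w=\lfloor W/2\rfloor$. The shaper transmits only in slots $iw$, for rounds $i=1,\dots,n'$, where $n'=\lceil\tau/w\rceil+1$.

Its state consists of a count $b$ of bytes known to have arrived, a step $d$, and a count $\ell_i$ of bytes known to have been delivered. Initially $b=0$, $d=1$ and $\ell_0=0$. At the start, and whenever $(b,d)$ changes, it replaces its *timer* by the answer to the noisy query $t_a(b+d)$ with margin $m$.

Round $i$ has four steps.

1. **Track.** While the timer is at most $iw$, set $(b,d)\leftarrow(b+d,\ hd)$.

2. **Locate.** Let $o=\max\{b,\ell_{i-1}\}$. Define a grid by $c_0=0$ and
$$c_{j+1}=c_j+1+\left\lfloor\frac\alpha2\left(c_j+\frac{d-1}{gh}\right)\right\rfloor.$$
For $0\le u\le w$, clip $A((i-1)w+u)-o$ to $[0,d-1]$, and let $x_u$ be the index of the cell $[c_j,c_{j+1})$ containing the result. Find an interior point $j$ of the profile $x$.

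3. **Send.** Transmit $o+c_{j+1}-1-\ell_{i-1}$ bytes and set $\ell_i=o+c_j$.

4. **Shrink.** If $g$ divides $i$ and $d>1$, set $d\leftarrow d/h$.

A timer may refer to a byte that has not yet arrived. The shaper is nevertheless online, because it only compares the timer with the current time and the noise is positive.

The profile in Step 2 takes values in $[N]$, where
$$N=\min\left\{V+1,\ \left\lceil\frac{\log(1+gh)}{\log(1+\alpha/2)}\right\rceil\right\}.\tag{2}$$
The first bound holds because $c_j\ge j$. For the second, put $e_j=c_j+(d-1)/(gh)$. Then $e_{j+1}>(1+\alpha/2)e_j$, so $c_j>d-1$ once $(1+\alpha/2)^j\ge1+gh$.

If $N=1$, Step 2 takes $j=0$ without a query. Otherwise it uses Proposition 2. In both cases we require $w\ge10\cdot2^{\log^*N}m$.

### 4.3 Overhead and Privacy Analysis

**Lemma 1.** *Let $d_i$ be the step used in Step 2 of round $i$. On every run, $\sum_i(d_i-1)\le gh|a|$, and at most $2+2n'/g+\log_hV$ timers are drawn.*

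*Proof.* An update in Step 1 occurs only after byte $b+d$ has arrived, so $b\le|a|$ always. Each update increases $d$ by $h-1$ times the increase in $b$. The increases of $d$ therefore total at most $(h-1)|a|$.

Divide the rounds into epochs of $g$ rounds, and imagine that Step 4 is also applied after a final incomplete epoch. Within an epoch, $d_i$ is nondecreasing. If its last value is $D>1$, Step 4 decreases it by $D(h-1)/h$. Since $d$ never falls below its initial value, these values $D$ sum to at most $h|a|$. This gives the first claim.

Each update in Step 1 raises $\log_hd$ by one. Each of the at most $n'/g$ shrinkings lowers it by one. Since $d\le hV$, Step 1 makes at most $n'/g+1+\log_hV$ updates. Adding the shrinkings and the initial timer gives the second claim. ∎

**Proposition 3.** *On every run, JitterShaper meets deadline $W$ and sends at most $\alpha|a|$ dummy bytes.*

*Proof.* We show by induction that round $i$ ends with at least $\max\{\ell_i,A((i-1)w)\}$ bytes delivered.

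After Step 1 we have $b\le A(iw)$. By induction, $\ell_{i-1}\le A(iw)$ as well, so $o\le A(iw)$. The timer now exceeds $iw$, which gives $t_a(b+d)>iw-m\ge(i-1)w$. Hence $A((i-1)w)-o\le d-1$. Together with $x_0\le j\le x_w$, these bounds imply
$$\ell_i=o+c_j\le A(iw),\qquad o+c_{j+1}-1\ge A((i-1)w).$$
At least $\ell_{i-1}$ bytes were delivered earlier. Step 3 therefore raises the delivered total to at least $\min\{A(iw),\,o+c_{j+1}-1\}$, which completes the induction. A byte arriving in $((i-1)w,iw]$ thus leaves by slot $(i+1)w$, within the deadline.

Round $i$ sends $(\ell_i-\ell_{i-1})+(c_{j+1}-c_j-1)$ bytes, and $c_j\le\ell_i-\ell_{i-1}$. By Lemma 1, the total sent is at most
$$\ell_{n'}+\frac\alpha2\left(\ell_{n'}+\sum_i\frac{d_i-1}{gh}\right)\le(1+\alpha)|a|.$$
Exactly $|a|$ of these bytes are payload. ∎

*Proof of Theorem 1(a).* The hypotheses give $n'\le5n$. The load is at most the number of timers, plus $5n'$ if $N>1$. We choose $g$ and $h$ in two cases.

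Suppose $k\le n/12$. Then $R\ge12$, and maximality of $k$ gives $V^{1/k}=Rk/n$. Take $g=\lfloor n/(12k)\rfloor$ and $h=\lceil2V^{1/k}\rceil\le3Rk/n$. Then $gh\le R/4\le\alpha/2$, so $N=1$. Also $n'/g=O(k)$ and $\log_hV\le k$.

Suppose $k>n/12$. Take $g=1$ and $h=\lceil2V^{1/n}\rceil$. Then $\log_hV\le n=O(k)$. We have
$$\log(1+h)\le2+\frac{\log V}n,\qquad\log(1+\alpha/2)\ge\tfrac14\min\{\alpha,1\}\log(2+\alpha).$$
Substituting in (2) gives $N=O((M+1)^2)$.

In both cases the load is $O(k)$ and $\log^*N\le\log^*M+O(1)$. Since $k\ge L\ln^4L$, Proposition 1 applies with an integer $m=O((s/\varepsilon)\sqrt{kL})$. The output is a function of the query answers, so it is private. The requirement $w\ge10\cdot2^{\log^*N}m$ follows from $W\ge C\Gamma$, and Proposition 3 gives the deadline and padding bounds. ∎

### 4.4 Protecting Sizes as Well

NetShaper's neighbors are streams at L1 distance at most $\Delta$ on every window of $W'$ slots. We can protect them too, by inserting dummy bytes *before* shaping. Let $\varepsilon<1$, and put
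$$\sigma=\frac{2\Delta}{\varepsilon}\sqrt{\lceil\tau/W'\rceil L},\qquad H=\left\lceil\sigma\sqrt{2\ln(2\tau/\delta)}\right\rceil.$$
Draw $\zeta_1,\dots,\zeta_\tau$ independently from $\mathcal N(H,\sigma^2)$, round them, and clip them to $[0,2H]$.

**Proposition 4.** *Configure JitterShaper for volume $V+2H\tau$ and run it on $a+\zeta$. The output is $(\varepsilon,\delta)$-DP for jitter neighbors and $(\varepsilon,5\delta)$-DP for NetShaper's neighbors. It contains at most $\alpha|a|+2RH\tau$ dummy bytes.*

*Proof.* Adding the same nonnegative $\zeta$ to both streams preserves the inequalities in Definition 1. This gives the first guarantee.

NetShaper's neighbors are at L2 distance at most $\Delta_2=\Delta\sqrt{\lceil\tau/W'\rceil}$. Gaussian noise with $\sigma>\Delta_2\sqrt{2\ln(1.25/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-DP [9, Theorem A.1], and rounding is post-processing. Clipping changes $\zeta$ with probability at most $\delta$, which adds at most $(1+e^\varepsilon)\delta$. The padding bound follows from Proposition 3 and $|\zeta|\le2H\tau$. ∎

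## 5 Optimality

We now show that every shaper solves many interior point problems at once. A *solver* receives $\kappa$ profiles and returns one point for each. It is *private* if it is $(\varepsilon,\delta)$-DP when all the profiles may simultaneously be replaced by close ones. Its *error* is the maximum, over inputs, of the expected fraction of answers that are not interior points.

**Proposition 5.** *Let $N\ge2$ and $3600L\le\kappa\le\varepsilon^2/\delta$. If a private solver for $\kappa$ profiles with $W+1$ entries in $[N]$ has error at most $1/20$, then*
$$W\ge c\,\frac s\varepsilon\sqrt{\kappa L}\cdot2^{\log^*N}.$$

Appendix C proves this by combining the interior point recursion with a fingerprinting argument. It remains to encode profiles as traffic in such a way that padding cannot spoil the answers.

### 5.1 From Shapers to Solvers

Fix integers $\kappa,G\ge1$ with $4\kappa G\le n$. The session then has room for $\kappa$ consecutive *frames*, each made of $G+1$ windows of $W+1$ slots. For each frame $j$, fix strictly increasing integer levels
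$$0=\phi_j(0)<\phi_j(1)<\dots<\phi_j(N-1).$$
Independently for each frame, choose one of its first $G$ windows uniformly, and let $u_j$ be the first slot of that window.

**Encoding.** Given profiles $x^1,\dots,x^\kappa$, let frame $j$ supply $\phi_j(x^j_i)$ bytes in total by slot $u_j+i$, for $0\le i\le W$. It supplies nothing before $u_j$. In slot $u_j+W+1$ it brings its total to $\phi_j(N-1)$. All deadlines of these bytes fall within the frame.

A byte whose rank within the frame lies in $(\phi_j(v-1),\phi_j(v)]$ arrives at time $u_j+\#\{i:x^j_i<v\}$. For each choice of the $u_j$, close profiles therefore give jitter neighbors.

**Decoding.** Let $Y_j$ be the number of bytes sent in slots $u_j,\dots,u_j+W$. Answer with the largest $v$ such that $\phi_j(v)\le Y_j$.

If the shaper is jitter-private, this solver is private. If all deadlines are met, then $Y_j\ge\phi_j(x^j_0)$, so the answer is at least $x^j_0$. The only remaining mistake is an *overshoot*, in which $x^j_W\le N-2$ and $Y_j\ge\phi_j(x^j_W+1)$.

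### 5.2 Bounding the Effect of Padding

*Proof of Theorem 1(b).* Suppose a shaper exists. Let $\eta=1/100$ and $\kappa=\lfloor\eta^2k/16\rfloor$. This $\kappa$ satisfies the hypothesis of Proposition 5. Runs with a missed deadline contribute at most $\eta$ to the solver's error. We give four encodings in which overshoots on the other runs contribute at most $3\eta$.

We use two facts. The expected output on any stream is at most $R$ times its volume. Also, cutting a stream off after slot $t$ does not change the distribution of the output through slot $t$.

**E1. Evenly spaced levels.** Suppose $N_1=\lfloor\min\{\eta/\alpha,\sqrt V\}\rfloor$ is at least 2. Take $N=N_1$, $G=1$ and $\phi_j(v)=v$. The volume is at most $\kappa N\le V$.

If all deadlines are met, earlier frames leave nothing in the queue, so each overshoot requires a dummy byte in its own frame. The expected number of dummy bytes is at most $\alpha\kappa N\le\eta\kappa$.

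**E2. Geometric levels.** Let $\rho=\lceil R/\eta\rceil+1$, and suppose $N_2=\lfloor\log V/(n\log\rho)\rfloor$ is at least 2. Take $N=N_2$, $G=1$, and $\phi_j(v)=\rho^{(j-1)N+v}$ for $v\ge1$. The volume is at most $\rho^{\kappa N}\le V$.

Suppose $x^j_W\le N-2$, and cut the stream after slot $u_j+W$. The remaining volume is a sum of distinct powers of $\rho$, each below $\phi_j(x^j_W+1)$. It is therefore at most $\phi_j(x^j_W+1)/(\rho-1)$. By Markov's inequality, frame $j$ overshoots with probability at most $R/(\rho-1)\le\eta$.

The last two encodings use $N=2$ and
$$G=\lfloor n/(4\kappa)\rfloor\ge\frac{2n}{\eta^2k}.$$
Each frame now holds a single burst at an unpredictable time. Cut the stream just before frame $j$, and let $p_{j,i}$ be the probability that the shaper sends at least $\phi_j(1)$ bytes in window $i$ of that frame. This probability includes the random choices in earlier frames.

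An overshoot requires $x^j_W=0$, in which case the burst arrives after the chosen window. Its probability is thus at most $\frac1G\sum_{i=1}^Gp_{j,i}$.

**E3. Equal bursts, if $Rk/n\le2$.** Take $\phi_j(1)=1$. The volume is $\kappa\le V$, and $G\ge R/\eta^2$.

Window $i$ precedes the chosen window with probability $(G-i)/G$. In that case the output in window $i$ is distributed as on the cut stream. Hence
$$\sum_j\sum_{i=1}^Gp_{j,i}\,\frac{G-i}G\le R\kappa.$$
At most $\eta G+1$ indices $i$ satisfy $G-i<\eta G$. Treating these separately, the expected fraction of overshoots is at most $\eta+1/G+R/(\eta G)\le3\eta$.

**E4. Growing bursts, if $Rk/n>2$.** Take $\rho=\lfloor Rk/n\rfloor$ and $\phi_j(1)=\rho^{j-1}$. The volume is at most $\rho^k\le V$, by the definition of $k$.

The stream cut before frame $j$ has volume at most $\phi_j(1)/(\rho-1)$. So $\sum_ip_{j,i}\le R/(\rho-1)\le3n/k$, and the overshoot probability is at most $3n/(kG)\le\eta$.

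One of E3 and E4 always applies. We therefore obtain a private solver of error at most $4\eta<1/20$ with $N=\max\{2,N_1,N_2\}$. Since $M=O(N^2)$, we have $\log^*M\le\log^*N+O(1)$. Proposition 5 gives $W=\Omega(\Gamma)$. ∎

### 5.3 Latency vs Bandwidth

Define
$$\lambda=\frac s\varepsilon\sqrt L\cdot2^{\log^*\min\{V,1/\alpha\}},\qquad W_0=\left(\frac{\tau\lambda^2}R\right)^{1/3},\qquad k_0=\frac\tau{RW_0}.$$

**Corollary 1.** *If $C(L\ln^4L+\log V)\le k_0\le c\min\{\sqrt V,\varepsilon^2/\delta\}$, the least deadline of a jitter-private shaper with overhead $\alpha$ is $\Theta(W_0)$.*

*Proof.* For $W$ within a fixed constant factor of $W_0$, the hypothesis gives $\log V\le n/R$. Then $n/R\le k\le2n/R$, and the second term of $M$ is at most 1. Thus $\Gamma=\Theta(\lambda\sqrt{n/R})$ and $W/\Gamma=\Theta((W/W_0)^{3/2})$. Apply Theorem 1 at a large and at a small constant multiple of $W_0$, and note that feasibility is monotone in $W$. ∎

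**Corollary 2.** *Fix all parameters except $V$, with $CL\le\tau/W\le\varepsilon^2/\delta$. For sufficiently large $V$, no jitter-private shaper has deadline $W$ and overhead $\alpha$.*

*Proof.* For large $V$ we have $k=n\le\sqrt V$, and $M\to\infty$ as $V\to\infty$. Apply Theorem 1(b). ∎

**Summary.** In the range of Corollary 1, the optimal deadline is $(\tau s^2L/\varepsilon^2)^{1/3}$ times the following factor, up to constants.

| Overhead | Factor |
|---|---|
| $\alpha\le1/V$, including no padding | $4^{(\log^*V)/3}$ |
| $1/V\le\alpha\le1$ | $4^{(\log^*(1/\alpha))/3}$ |
| $\alpha\ge1$ | $\alpha^{-1/3}$ |

Further padding eventually has much less effect. When $n/R\le\log V\le n$, the definition of $k$ gives
$$k=\Theta\left(\frac{\log V}{\log(1+R\log V/n)}\right).$$
In this regime, the session length and the padding ratio enter $k$ only through a logarithm.

## 6 Related Work

**Differentially private shaping.** NetShaper [16] supplies our setting of a queue, a deadline and indistinguishable dummy bytes. Its authors note that fine-grained timestamps make L1 distances large, and they respond by aggregating bytes into intervals. This absorbs jitter within an interval, but not across its boundaries. Xiong et al. [20] define a timing adjacency in which one packet moves, and they optimize over memoryless shapers. Our neighbors move all bytes, and our lower bound covers every online shaper.

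**Private delays.** Goldberg et al. [12] delay forum posts to hide batching under a one-sided form of DP. Ratliff and Vadhan [15] use delays to protect running times. Our timers use the same basic device. Predictive mitigation [1] bounds leakage by revising a schedule only after a misprediction. Our tracking step resembles it, as well as adaptive delta modulation [13]. Lemma 1 provides the accounting that ties this step to padding.

**Interior points.** Beimel et al. [2] and Bun et al. [4] developed the recursions that shrink an ordered domain logarithmically. Cohen et al. [6] related private quasi-concave optimization to *cumulatively private* interior points, whose neighbor relation is our closeness. They proved a $\tilde\Theta(2^{\log^*N})$ bound for one offline instance, and that rate is theirs. Propositions 2 and 5 are versions of it suited to hard deadlines and many simultaneous instances. Our contribution is the link to shaping and the online tradeoff with padding.

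**Composition.** Dagan and Kur [7] showed that bounded noise can attain the optimal composition rate. Stable queries follow the idea of propose-test-release [8]. Our binary lower bound uses fingerprinting [5] and the group privacy argument of Steinke and Ullman [18].

**Other leakage measures.** Bounded-delay perturbations also appear in stepping-stone detection [3] and timing-channel jamming [11]. Feghhi and Leith [10] measure the tradeoff between delay and dummy traffic in a timing defense, and Liu et al. [14] study traffic defenses through rate-distortion theory. These works use detection or average-case measures rather than DP.

## 7 Conclusion

JitterShaper hides bounded shifts of all bytes in a stream, with a deadline that is optimal up to a constant factor in the range of Theorem 1. It needs no padding, and in the range of Corollary 1, padding reduces the deadline only at a cube-root rate. We leave open the tight bound for short sessions, and the extensions to finite line rates and to applications that react to the shaped traffic.

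## A Proof of the Composition Bound

*Proof of Proposition 1.* Write $y(u)=1/(1-|u|)$ and $f(u)=e^{y(u)}$, so that $U$ has density $e^{-f}/Z$. Fix neighbors $a,a'$ and put $\omega=4L/\varepsilon\ge1$. We run the program on $a$ and compare the likelihoods of the *same answers* under $a$ and $a'$. Stable queries and infinite answers contribute a likelihood ratio of 1.

**One noisy query.** Condition on the earlier answers. Let the next query have margin $\mu$ and a finite value. Its log-likelihood ratio is
$$\Lambda=f(U-\gamma)-f(U),\qquad\gamma=2(q(a')-q(a))/\mu.$$
Put $\theta=2\omega s/\mu$, so that $\omega|\gamma|\le\theta$. Put $Y=(22\theta)^{-1/2}$, and call the query *good* if $U$ lies in $\mathcal G=\{u\in(-1,1):y(u)\le Y\}$.

The hypothesis on $m$ gives $\theta\le8/(C\ln^2L)$. For large $C$ we then have $e^{Y-1}\ge4L$ and $(2/Z)\exp(-e^{Y-1}/2)\le\theta^2$. Hence
$$\Pr[y(U)>Y-1]\le\frac2Z\exp(-e^{Y-1})\le\theta^2\delta^2.\tag{3}$$

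Let $u\in\mathcal G$ and $|v-u|\le\theta$. Then $|v|<1$ and
$$y(v)\le\frac{y(u)}{1-\theta y(u)}\le y(u)+2\theta y(u)^2\le y(u)+1.\tag{4}$$
Since $|f'|=y^2e^y$ away from zero, (4) gives $|f'(v)|\le11\,y(u)^2f(u)$. On a good query, therefore,
$$\omega|\Lambda|\le11\theta\,y(U)^2f(U)\le f(U)/2.\tag{5}$$

Taylor's theorem gives $e^{\omega\Lambda}\le1+\omega\Lambda+\frac12\omega^2\Lambda^2e^{\omega|\Lambda|}$ and $\Lambda\le1-e^{-\Lambda}+\frac12\Lambda^2e^{|\Lambda|}$. Since $\omega\ge1$,
$$e^{\omega\Lambda}\le1+\omega(1-e^{-\Lambda})+\omega^2\Lambda^2e^{\omega|\Lambda|}.$$
We take expectations on the good event. For the middle term, (4) and (3) give
$$\mathbb E[\mathbf 1_{\rm good}(1-e^{-\Lambda})]=\Pr[U\in\mathcal G]-\Pr[U+\gamma\in\mathcal G]\le\Pr[U+\gamma\notin\mathcal G]\le\theta^2\delta^2.$$
Here $\omega\delta^2\le4L\delta\le4$, because $\delta\le\varepsilon$. By (5), the last term contributes at most
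$$\frac{121\theta^2}Z\int_{-1}^1y^4f^2e^{-f/2}\,du=O(\theta^2).$$
Thus $\mathbb E[\mathbf 1_{\rm good}e^{\omega\Lambda}]\le e^{C_1\theta^2}$ for an absolute constant $C_1\ge1$.

**The whole run.** On every run, and for large $C$,
$$\sum_i\theta_i^2\le K(2\omega s/m)^2\le64L/C^2\le L/C_1.$$
The running product of $\mathbf 1_{{\rm good},i}\,e^{\omega\Lambda_i-C_1\theta_i^2}$ is a nonnegative supermartingale. By Markov's inequality,
$$\Pr\Big[\text{all queries are good and }\sum_i\Lambda_i>\varepsilon\Big]\le e^{L-\omega\varepsilon}=\delta^3\le\delta/2.$$
By (3), some query fails to be good with probability at most $\delta^2L\le\delta/2$. Outside an event of probability $\delta$, the likelihood ratio is therefore at most $e^\varepsilon$. This implies $(\varepsilon,\delta)$-DP. ∎

## B Proof of the Interior Point Procedure

*Proof of Proposition 2.* The *depth* of a point $p$ is
$$\min\{\#\{i:x_i\le p\},\ \#\{i:x_i\ge p\}\}.$$
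It has sensitivity $s$ and is positive exactly when $p$ is interior. To *select* among candidates with margin $\mu$, query each depth with that margin and take the candidate with the largest answer. If some candidate has depth at least $\mu$, the selected one is always interior.

Define
$$N_0=3,\quad N_r=2^{N_{r-1}-1},\qquad\mu_r=(r+1)m,\qquad w_0=2m,\quad w_r=2(w_{r-1}+s+\mu_r).$$
We construct a procedure for profiles $x_0,\dots,x_{w_r}$ over $[N_r]$ by induction on $r$.

For $r=0$, select among all three points with margin $m$. This succeeds because $x_m$ has depth greater than $m$.

For $r\ge1$, let $e=w_r/2$ be the middle index. For $u\le v$, let $\mathrm{ht}(u,v)$ be the least $j\ge0$ with $\lfloor u/2^j\rfloor=\lfloor v/2^j\rfloor$. This value lies in $[N_{r-1}]$ and does not decrease when $[u,v]$ is enlarged. Hence
$$z_i=\mathrm{ht}(x_{e-s-i},\,x_{e+s+i}),\qquad0\le i\le w_{r-1},$$
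is a profile. If $x'$ is close to $x$ and $i+s\le w_{r-1}$, then
$$[x_{e-s-i},\,x_{e+s+i}]\subseteq[x'_{e-2s-i},\,x'_{e+2s+i}].$$
So $z_i\le z'_{i+s}$, and by symmetry $z$ and $z'$ are close. Recursively obtain $j\in[z_0,z_{w_{r-1}}]$.

Next, release the dyadic interval $J$ of length $2^j$ that contains $x_e$. This query is stable. Indeed, $j\ge z_0$ implies $[x_{e-s},x_{e+s}]\subseteq J$, and every close profile satisfies $x_{e-s}\le x'_e\le x_{e+s}$.

Finally, select with margin $\mu_r$ among $\min J$, $\max J$ and, if $j\ge1$, $\min J+2^{j-1}$. Every point of $I=[x_{\mu_r},x_{w_r-\mu_r}]$ has depth greater than $\mu_r$, so it suffices to find a candidate in $I$. Both $I$ and $J$ contain $x_e$.

- If $I\not\subseteq J$, then $I$ contains an end of $J$.
- If $I\subseteq J$, then $j=z_{w_{r-1}}$. Either $j=0$ and $I=J$, or $I$ meets both halves of $J$ and contains the third candidate.

The load is at most $3\sum_{r\ge0}(r+1)^{-2}<5$. Since $s\le m$,
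$$w_r/2^r\le2m+2m\sum_{j\ge1}(j+2)2^{-j}=10m.$$
Induction gives $N_r\ge\mathrm{tow}(r)+2$, so $r=\log^*N$ suffices. For a longer profile, use its first $w_r+1$ entries. ∎

## C Proof of the Lower Bound for Solvers

We write $P$ for the number of entries in a profile. A solver also handles longer profiles, by taking prefixes, and smaller domains, by clipping its answers. Neither change harms its privacy or its error.

**Lemma 2.** *Let $\beta\ge2$ be an integer. A private solver for $2P$ entries over $[\beta^{N-1}]$ yields a private solver for $P$ entries over $[N]$ whose error is larger by at most $1/\beta$.*

*Proof.* Treat each input profile $z_1\le\dots\le z_P$ independently, as follows. Choose $u$ uniformly in $[\beta^{N-1}]$. For $j\in[N]$, let $I_j$ be the $\beta$-adic interval of length $\beta^j$ containing $u$. Give the solver the profile
$$\min I_{z_P},\ \dots,\ \min I_{z_1},\ \max I_{z_1},\ \dots,\ \max I_{z_P}.$$
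On receiving the answer $p$, return the least $j$ with $p\in I_j$.

Fix $u$ and a threshold $v$. If $v\le u$, the number of new entries below $v$ is the number of $z_i$ above a fixed threshold. If $v>u$, it is $P$ plus the number of $z_i$ below a fixed threshold. Closeness is therefore preserved, and so is privacy.

If $p$ is interior, then $p\in I_{z_P}$, so $j\le z_P$. The event $j<z_1$ requires $z_1\ge1$ and $p\in I_{z_1-1}$. The solver's input depends on $u$ only through $I_{z_1}$. Given that interval, $I_{z_1-1}$ is uniform among its $\beta$ parts. This event thus has probability at most $1/\beta$. ∎

**Lemma 3.** *Let $3600L\le\kappa\le\varepsilon^2/\delta$. A private solver for $\kappa$ profiles with $P$ entries in $\{0,1\}$ and error at most $1/10$ satisfies $P\ge4$ and $P\ge s\sqrt{\kappa L}/(120\varepsilon)$.*

*Proof.* Let $\nu=\lfloor L/(2\varepsilon)\rfloor\ge L/(4\varepsilon)$ and $q=\lceil P/(\nu s)\rceil$. For an integer $v$, let $x(v)$ be the profile whose number of ones is $v\nu s$, clipped to $[0,P]$.

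Independently for each $j$, choose $v_j$ uniformly in $\{-q,\dots,2q-1\}$ and choose a uniform bit $B_j$. Run the solver on the profiles $x(v_j+B_j)$, obtaining bits $O_j$. Define
$$S=\sum_j(2B_j-1)(2O_j-1).$$

*Accuracy makes $S$ large.* Let $f_j(v)=\Pr[O_j=1\mid v_j+B_j=v]$. Profile $j$ is all zeros with probability at least $1/3$, and all ones with probability at least $1/3$. The error bound therefore gives
$$\sum_j\big(f_j(-q)+1-f_j(2q)\big)\le0.3\kappa.$$
By telescoping,
$$\mathbb ES=\sum_j\mathbb E[f_j(v_j+1)-f_j(v_j)]=\sum_j\frac{f_j(2q)-f_j(-q)}{3q}\ge\frac\kappa{5q}.$$

*Privacy makes $S$ small.* Define $S'$ in the same way, but run the solver on the profiles $x(v_j)$. Its answers are now independent of the $B_j$. Hoeffding's inequality gives $\Pr[S'>\sqrt{2\kappa L}]\le\delta$.

For fixed $v$ and $B$, the two inputs are joined by $\nu$ neighbor steps. Also $e^{\nu\varepsilon}\le\delta^{-1/2}$. Applying (1) and averaging gives
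$$\Pr[S>\sqrt{2\kappa L}]\le\sqrt\delta\,(1+1/\varepsilon)\le2/\sqrt\kappa.$$
Since $S\le\kappa$ and $L\ge3$, we get $\mathbb ES\le\sqrt{2\kappa L}+2\sqrt\kappa\le3\sqrt{\kappa L}$.

The two estimates imply $q\ge\sqrt{\kappa/L}/15\ge4$. Both claims now follow from $P>(q-1)\nu s$. ∎

*Proof of Proposition 5.* Put $\beta_r=40\cdot2^r$, $D_0=2$ and $D_{r+1}=\beta_r^{D_r-1}$. For $r\ge1$ we have $\beta_r\le2D_r\le2^{D_r}$, so $D_{r+1}\le2^{D_r^2}$. Starting from $D_1=40$, induction gives $4D_r^2\le\mathrm{tow}(r+3)$. Hence $D_r\le N$ for $r=\max\{0,\log^*N-4\}$.

Restrict the solver to $[D_r]$. Apply Lemma 2 a total of $r$ times, each time first rounding the number of entries up to an even number. The result is a private solver over $\{0,1\}$ with $P=\lceil(W+1)/2^r\rceil$ entries. Its error is at most $1/20+\sum_{i\ge0}1/\beta_i=1/10$.

By Lemma 3,
$$W\ge2^r(P-1)\ge2^{r-1}P\ge\frac{2^{\log^*N}}{3840}\cdot\frac s\varepsilon\sqrt{\kappa L}.\qquad∎$$
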